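\documentclass{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\IE}{\mathcal{I}_E}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\Gl}{\Gamma_{\mathrm{loc}}}
\newcommand{\Gg}{\Gamma_{\mathrm{glob}}}

\title{A Short Proof of the Aggregation-Broadcast Theorems for LoRA-enabled Distributed Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning (FL) with Low-Rank Adaptation (LoRA), a server repeatedly merges the clients' adapters into one pair of factors. Chen et al.\ proved a Weak and a Strong Convergence Theorem, which bound the average squared gradient of the local and of the global model for a general merging rule. We give a shorter proof of both. The weak theorem is the average of a single three-point inequality, and the strong theorem follows from it by a difference of squares. Our bounds imply the original ones, with their constants, and use only second moments of the stochastic gradients. We take the learning rates chosen in the original proofs and correct one misprinted exponent. Scalar examples show that both clarifications are necessary, and that the hypotheses do not force the gradients to tend to zero.
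\end{abstract}

\section{Introduction}
FL trains a model on data that remain with $m$ clients \cite{mcmahan}. LoRA \cite{hu} makes this affordable for large models by freezing a pretrained matrix $W_0$ and training two thin factors:
\[
W=W_0+BA,\qquad B\in\mathbb{R}^{d\times r},\quad A\in\mathbb{R}^{r\times n}.
\]
The server must then turn $m$ pairs $(B_i,A_i)$ into one. Chen et al.\ \cite{chen} single out two ways of doing so.

\paragraph{Sum-Product (SP) Aggregation.} The server averages the products $B_iA_i$ and returns a rank-$r$ factorization obtained by truncated singular value decomposition, as in \cite{bai}.

\paragraph{Product-Sum (PS) Aggregation.} The server returns the mean of the $B_i$ and the mean of the $A_i$.

\paragraph{Motivation}
The main results of \cite{chen}, Theorems 1 and 3 there, cover any rule whose output lies within $O(\eta)$ of its inputs, where $\eta$ is the learning rate. Their proofs pass through several pages of intermediate estimates. This raises two questions:
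\begin{itemize}
\item Can the local step and the broadcast be handled by one inequality?
\item Can the global model be controlled without estimating the size of the aggregated factors?
\end{itemize}

\paragraph{Contribution}
The answer to both is yes.
\begin{itemize}
\item We record the loss just \emph{before} a possible broadcast and expand it around the model held just \emph{after}. One inequality then covers every step, and its average is the weak theorem.
\item We compare global and local gradients through a difference of squares. This needs only the mean distance between the two models, which takes one line to bound.
\item We replace the term $\frac12(R^2+G^2)$ in the original estimate by the smaller $GR/E$, and give an example in which the latter is attained.
\end{itemize}

\paragraph{Paper organization}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:abo} describes the algorithm. Section~\ref{sec:analysis} states the theorems. Section~\ref{sec:examples} tests their formulation on three examples. The complete proofs are in Appendices~\ref{app:notation}--\ref{app:strong} and use no result of \cite{chen}.

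\section{Related Work}\label{sec:related}
\paragraph{Federated Learning}
Telescoping a smoothness inequality is the standard approach to nonconvex stochastic gradient descent \cite{ghadimi}, including its local variants \cite{yu}. Measuring progress along one sequence while taking gradients along a nearby one is the idea of perturbed iterate analysis \cite{mania,stich}. We use both ideas.

\paragraph{LoRA}
Mu and Klabjan \cite{mu} treat the two factors as one variable, as we do, and prove a descent lemma that needs no bound on them. Wang, Liu and Lui \cite{wang} sharpen that analysis. They also show that, without such a bound, finite variance does not prevent stochastic LoRA from diverging in expectation. Both papers concern a single learner.

\paragraph{LoRA-based Federated Learning}
The framework and the theorems studied here are due to Chen et al.\ \cite{chen}, whose local analysis adapts that of Guo et al.\ \cite{guo}. We retain two elementary splittings from \cite{chen}: that of a difference of products, and that of the global gradient into a change of factors and a change of model. Ghiasvand et al.\ \cite{ghiasvand} obtain an $O(T^{-1/2})$ rate for decentralized factor averaging. They also use only second moments, by changing one factor at a time. Later analyses such as \cite{zhang,bian,jeon} concern particular aggregation schemes. We know of no proof of the two general theorems other than the original one.

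\section{Aggregation-Broadcast Operator}\label{sec:abo}
\paragraph{Notation}
Norms and inner products are Frobenius, and $\|(B,A)\|^2=\|B\|^2+\|A\|^2$. Client $i$ has loss $\cL_i$, and $\cL=\frac1m\sum_i\cL_i$. Communication occurs at the times $\IE=\{E,2E,\dots\}$. At time $t$, client $i$ holds the pair $x_i^{(t)}=(B_i^{(t)},A_i^{(t)})$ and the model $W_i^{(t)}=W_0+B_i^{(t)}A_i^{(t)}$. It draws a stochastic gradient $g_i^{(t)}$ of $\cL_i$ at $W_i^{(t)}$ and forms the \emph{candidate}
\begin{equation}\label{eq:step}
\tilde x_i^{(t+1)}=(\tilde B_i^{(t+1)},\tilde A_i^{(t+1)})
=x_i^{(t)}-\eta\bigl(g_i^{(t)}A_i^{(t)\top},\,B_i^{(t)\top}g_i^{(t)}\bigr).
\end{equation}

\begin{definition}[\textbf{Aggregation-Broadcast Operator} \cite{chen}]
An aggregation-broadcast operator maps the $m$ candidates at time $t\ge1$ to one pair $z^{(t)}=(\cP^{(t)},\cQ^{(t)})$. Each client sets $x_i^{(t)}=z^{(t)}$ if $t\in\IE$, and $x_i^{(t)}=\tilde x_i^{(t)}$ otherwise.
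\end{definition}

At time $0$, all of $x_i^{(0)}$, $\tilde x_i^{(0)}$ and $z^{(0)}$ equal the common initial pair. The candidate models and the global model are
\[
U_i^{(t)}=W_0+\tilde B_i^{(t)}\tilde A_i^{(t)},\qquad W^{(t)}=W_0+\cP^{(t)}\cQ^{(t)}.
\]

\section{Analysis}\label{sec:analysis}
\subsection{Assumption}
The following hold for every client throughout the run.

\begin{assumption}\label{as:smooth}
The gradient $\nabla\cL_i$ is $L$-Lipschitz, and $\cL_i(W_i^{(0)})-\inf\cL_i\le D$.
\end{assumption}

\begin{assumption}\label{as:grad}
Given the past, $g_i^{(t)}$ has mean $\nabla\cL_i(W_i^{(t)})$. Moreover, $\EE\|g_i^{(t)}\|^2\le G^2$ and $\|\nabla\cL_i(W_i^{(t)})\|\le G$. For Theorem~\ref{thm:strong} only, also $\|\nabla\cL_i(W^{(t)})\|\le G$.
\end{assumption}

\begin{assumption}\label{as:norm}
The local pairs $x_i^{(t)}$ and $\tilde x_i^{(t)}$ satisfy $\|B\|\le C_B$ and $\|A\|\le C_A$.
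\end{assumption}

The proofs in \cite{chen} use all of these. That paper has one symbol for $x_i^{(t)}$ and $\tilde x_i^{(t)}$ and applies the factor bounds to both. It applies the gradient bound at $W^{(t)}$ when proving its Theorem 3. It also bounds the gradient at $U_i^{(t)}$, and equates $\EE\|g_i^{(t)}\|^2$ with $\|\nabla\cL_i(W_i^{(t)})\|^2$, which would exclude noise. We need neither of these last two hypotheses.

\subsection{Convergence Results}
Put $S=C_A^2+C_B^2$. The quantities to be bounded are the following averages over $T$ steps:
\begin{align*}
\Gl&=\frac1{mT}\sum_{i=1}^m\sum_{t=0}^{T-1}\EE\Bigl[\|\nabla_B\cL_i(W_i^{(t)})\|^2+\|\nabla_A\cL_i(W_i^{(t)})\|^2\Bigr],\\
\Gg&=\frac1{T}\sum_{t=0}^{T-1}\EE\Bigl[\|\nabla_B\cL(W^{(t)})\|^2+\|\nabla_A\cL(W^{(t)})\|^2\Bigr].
\end{align*}
We number the steps from $0$. Appendix~\ref{app:conv} covers the range $1\le t\le T$ written in \cite{chen}.

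\subsubsection{Weak Convergence Condition}
The first condition compares products.

\begin{definition}[\textbf{Weak Convergence Condition} \cite{chen}]
This condition holds at time $t$, with constant $R>0$, if
\[
\frac1m\sum_{i=1}^m\EE\|W^{(t)}-U_i^{(t)}\|^2\le R^2\eta^2 .
\]
\end{definition}

\begin{theorem}[\textbf{Weak Convergence Theorem}]\label{thm:weak}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:norm} hold and that the weak condition holds at all $t\in\IE$. Let $M$ satisfy
\begin{equation}\label{eq:M}
\tfrac32L\bigl(\eta^2C_A^2C_B^2G^4+C_A^4G^2+C_B^4G^2\bigr)\eta^2+C_AC_BG^3\eta^2+\tfrac L2R^2\eta^2+\tfrac12(R^2+G^2)\eta\le M\eta^2 .
\end{equation}
Then, for any $\eta>0$,
\begin{equation}\label{eq:weak}
\Gl\le\frac{D}{\eta T}+\Bigl(C_AC_BG^3+\frac L2S^2G^2\Bigr)\eta+\frac1E\Bigl(GR+\frac L2R^2\eta\Bigr)\le\frac D{\eta T}+M\eta .
\end{equation}
In particular, $\Gl\le2\sqrt{DM/T}$ when $\eta=\sqrt{D/(MT)}$.
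\end{theorem}

The proof is in Appendix~\ref{app:weak}. The last assertion is Theorem 1 of \cite{chen}, at the learning rate chosen in its proof. The statement there prints $C_B^2G^2$ where \eqref{eq:M} has $C_B^4G^2$. Its derivation yields the fourth power, and Section~\ref{ex:exp} shows that the printed version is false.

\subsubsection{Strong Convergence Condition}
The second condition compares the factors themselves.

\begin{definition}[\textbf{Strong Convergence Condition} \cite{chen}]
This condition holds, with constants $P,Q>0$, if at every time $t$
\[
\frac1m\sum_{i=1}^m\EE\|\cP^{(t)}-\tilde B_i^{(t)}\|^2\le P^2\eta^2,\qquad
\frac1m\sum_{i=1}^m\EE\|\cQ^{(t)}-\tilde A_i^{(t)}\|^2\le Q^2\eta^2 .
\]
\end{definition}

\begin{theorem}[\textbf{Strong Convergence Theorem}]\label{thm:strong}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:norm} and the strong condition hold. Put $R^2=4P^2Q^2\eta^2+3C_B^2Q^2+3C_A^2P^2$. Let $M$ satisfy \eqref{eq:M}, and let $N$ satisfy
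\begin{equation}\label{eq:N}
4G^2(P^2+Q^2)\eta^2+4SL^2R^2\eta^2\le2N\eta .
\end{equation}
Then, for any $\eta>0$,
\begin{equation}\label{eq:strong}
\Gg\le\frac43\Gl+4G^2(P^2+Q^2)\eta^2+\frac83SLGR\eta\le2\Bigl(\frac D{\eta T}+(M+N)\eta\Bigr).
\end{equation}
In particular, $\Gg\le4\sqrt{D(M+N)/T}$ when $\eta=\sqrt{D/((M+N)T)}$.
\end{theorem}

The proof is in Appendix~\ref{app:strong}. The last assertion is Theorem 3 of \cite{chen}, again at the learning rate chosen in its proof. Table~\ref{tab:compare} lists the steps that the new argument removes.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.47\textwidth}p{0.43\textwidth}}
\toprule
\textbf{Proof in \cite{chen}}&\textbf{Proof here}\\
\midrule
Two expansion points, two cases for $t$, and Young's inequality for the broadcast&One inequality, \eqref{eq:one}, valid for all $t$\\[3pt]
Two lemmas on the expanded update, with terms of degree up to four in the gradient&Terms of degree at most two in the stochastic gradient\\[3pt]
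Norm estimates for $\cP$ and $\cQ$, two mean-square estimates, and their symmetrization&Lemma~\ref{lem:key}(b), in mean square at broadcasts and in mean elsewhere\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab:compare}
\end{table}

\section{Examples and evaluation}\label{sec:examples}
These examples explain the formulation above and play no part in the proofs. In each, the factors are scalars, $W_0=0$, and gradients are exact.

\subsection{Example for the Learning Rate}
Condition \eqref{eq:M} forces $M\eta\ge\frac12(R^2+G^2)$. At the chosen learning rate, therefore, $2\sqrt{DM/T}=2M\eta\ge R^2+G^2$. Although \cite{chen} describes this bound as an $O(1/\sqrt T)$ rate, it does not tend to zero. No other proof can change this.

Take $E=1$, $\eta\le1$, the initial pair $(0,1)$, and two clients with losses $1\pm\sin w$. Their candidates are $(\mp\eta,1)$, so PS returns $(0,1)$ at every step. The hypotheses of Theorem~\ref{thm:weak} hold with $L=G=D=C_A=C_B=R=1$, and
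\[
\Gl=1=GR/E\qquad\text{for all $T$ and all $\eta\le1$.}
\]
Now keep only the first client and use the constant operator $(0,1)$. The strong condition holds with $P=Q=1$, and $\Gg=1$. Thus neither square-root bound holds with $M$ and $N$ fixed as $T\to\infty$. In particular, neither holds for an arbitrary fixed learning rate.

\subsection{Example for the Exponent}\label{ex:exp}
Take one client with loss $\frac12(w-1)^2$, the initial pair $(8,0)$, and the operator $(\tilde B,\tilde A)\mapsto(8,\tilde A)$. Let $\eta=\frac1{32}$, $E=2$ and $T=4$. The candidates alternate between $(8,\frac14)$ and $(8-\frac1{128},0)$, so the operator never changes a product. The model alternates between $0$ and $2$, always with $B=8$. Hence $\Gl=\Gg\ge64$.

We may take $L=G=1$, $C_B=8$, $C_A=\frac14$ and $D=R=\frac12$. With $C_B^2G^2$ in place of $C_B^4G^2$, condition \eqref{eq:M} would admit every $M\ge120$. The choice $M=128$ gives $\eta=\sqrt{D/(MT)}$ and the false bound $\Gl\le8$. Likewise, $P=\frac14$, $Q=\frac1{32}$, $M=120$ and $N=8$ would give the false bound $\Gg\le16$.

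\subsection{Example for the Gradient Bound}
The bound at $W^{(t)}$ in Assumption~\ref{as:grad} cannot be dropped. Take one client with loss $w^2/2$, the initial pair $(0,0)$, and the constant operator $(s,s)$. Let $\eta=1$, $T=2$ and $E=3$. The client does not move during the run, so all other hypotheses hold with $L=G=C_A=C_B=1$ and $P=Q=s$. The least admissible $M$ and $N$ are $O(s^4)$ as $s\to\infty$. With $D=2(M+N)$, Theorem~\ref{thm:strong} would give $\Gg=O(s^4)$, whereas $\Gg=s^6$.

\section{Conclusion}
Both aggregation-broadcast theorems follow from a three-point inequality, a bound on the difference of two products, and a difference of squares. The argument allows stochastic gradients with only a second moment. It also isolates $GR/E$ as the part of the local bound that no choice of learning rate removes. A rate that tends to zero requires more information than the weak or the strong condition provides.

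\begin{thebibliography}{99}
\bibitem{bai} J. Bai, D. Chen, B. Qian, L. Yao, and Y. Li. Federated fine-tuning of large language models under heterogeneous tasks and client resources. In \emph{NeurIPS}, 2024.
\bibitem{bian} J. Bian, L. Wang, L. Zhang, and J. Xu. FedTreeLoRA: Reconciling statistical and functional heterogeneity in federated LoRA fine-tuning. arXiv:2603.13282, 2026.
\bibitem{chen} X. Chen, S. Chen, O. Tavallaie, N. Tran, S. Xiang, and A. Zomaya. Convergence analysis of aggregation-broadcast in LoRA-enabled distributed fine-tuning. arXiv:2508.01348, 2025.
\bibitem{ghadimi} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23(4), 2013.
\bibitem{ghiasvand} S. Ghiasvand, M. Alizadeh, and R. Pedarsani. Decentralized low-rank fine-tuning of large language models. arXiv:2501.15361, 2025.
\bibitem{guo} P. Guo, S. Zeng, Y. Wang, H. Fan, F. Wang, and L. Qu. Selective aggregation for low-rank adaptation in federated learning. In \emph{ICLR}, 2025. arXiv:2410.01463.
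\bibitem{hu} E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.
\bibitem{jeon} J. Jeon, R. E. Ali, D. Kwon, M. Her, J. Kim, and J. So. FedPA-LoRA: Product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381, 2026.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 27(4), 2017.
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem{mu} S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. In \emph{ICML}, 2026. arXiv:2512.18248.
\bibitem{stich} S. U. Stich. Local SGD converges fast and communicates little. In \emph{ICLR}, 2019.
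\bibitem{wang} R. Wang, C. Liu, and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In \emph{AAAI}, 2019.
\bibitem{zhang} H. Zhang, D. Kim, S. Cha, and H. Vikalo. FedRot-LoRA: Mitigating rotational misalignment in federated LoRA. In \emph{ICML}, 2026. arXiv:2602.23638.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Additional Notation}\label{app:notation}
We drop the indices $i,t$ and write
\[
x=(B,A)=x_i^{(t)},\quad W=W_i^{(t)},\quad U=U_i^{(t)},\quad U^+=U_i^{(t+1)},\quad g=g_i^{(t)},\quad H=\nabla\cL_i(W).
\]
The symbol $\Av$ stands for $\frac1{mT}\sum_{i=1}^m\sum_{t=0}^{T-1}\EE$. For a matrix $X$, put
\[
J_xX=(XA^\top,\,B^\top X).
\]
This is linear in $x$ and in $X$, and $\|J_xX\|\le\|x\|\,\|X\|$. By the chain rule, $\Gl=\Av\|J_xH\|^2$.

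\subsection{Key lemma}
Both parts are standard. Their proofs follow that of Theorem~\ref{thm:weak}.

\begin{lemma}\label{lem:key}
For any matrices of the appropriate sizes:
\begin{enumerate}
\item[(a)] $\cL_i(U^+)-\cL_i(U)\le\langle\nabla\cL_i(W),U^+-U\rangle+\frac L2\|U^+-W\|^2+\frac L2\|W-U\|^2$;
\item[(b)] $\|B'A'-BA\|\le\|A'\|\,\|B'-B\|+\|B\|\,\|A'-A\|$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
\begin{proof}
The local step $(h_B,h_A)=-\eta J_xg$ satisfies $\|h_B\|\le\eta C_A\|g\|$ and $\|h_A\|\le\eta C_B\|g\|$. Hence $\|U^+-W\|\le\eta S\|g\|$ by Lemma~\ref{lem:key}(b). Put $e=W-U$, so that $U^+-U=(h_BA+Bh_A)+h_Bh_A+e$. Lemma~\ref{lem:key}(a) and $\|H\|\le G$ now give
\begin{equation}\label{eq:one}
\cL_i(U^+)-\cL_i(U)\le-\eta\langle J_xH,J_xg\rangle+\eta^2\Bigl(C_AC_BG+\frac L2S^2\Bigr)\|g\|^2+G\|e\|+\frac L2\|e\|^2 .
\end{equation}
Apply $\Av$. The left side telescopes and is at least $-D/T$. The inner product averages to $\Gl$, because $g$ has conditional mean $H$. The error $e$ vanishes unless $t\in\IE$, which happens for at most $T/E$ values of $t$. At those times $e=W^{(t)}-U_i^{(t)}$, so the weak condition and Cauchy--Schwarz give $\Av\|e\|^2\le R^2\eta^2/E$ and $\Av\|e\|\le R\eta/E$. Dividing by $\eta$ proves the first inequality of \eqref{eq:weak}. The second holds term by term, since $S^2\le2(C_A^4+C_B^4)$ and $GR\le\frac12(R^2+G^2)$.
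\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{proof}
An $L$-Lipschitz gradient gives $|\cL_i(V)-\cL_i(W)-\langle\nabla\cL_i(W),V-W\rangle|\le\frac L2\|V-W\|^2$. Take $V=U^+$ and $V=U$, and subtract, to get (a). For (b), write $B'A'-BA=(B'-B)A'+B(A'-A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
\begin{proof}
For $t\in\IE$, the pair $z=z^{(t)}$ is a local pair and so obeys Assumption~\ref{as:norm}. Lemma~\ref{lem:key}(b) then gives
\[
\frac1m\sum_i\EE\|W^{(t)}-U_i^{(t)}\|^2\le2(C_A^2P^2+C_B^2Q^2)\eta^2\le R^2\eta^2 .
\]
Thus Theorem~\ref{thm:weak} applies, and $\Gl\le D/(\eta T)+M\eta$.

For any $t$, the difference $\delta=(\delta_B,\delta_A)=z-x$ is either $0$ or $z-\tilde x_i^{(t)}$. Hence $\Av\|\delta_B\|^2\le P^2\eta^2$ and $\Av\|\delta_A\|^2\le Q^2\eta^2$. By Lemma~\ref{lem:key}(b), Cauchy--Schwarz and $(a+b+c)^2\le3(a^2+b^2+c^2)$,
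\begin{equation}\label{eq:dist}
\Av\|W^{(t)}-W\|\le\Av\bigl[(C_A+\|\delta_A\|)\|\delta_B\|+C_B\|\delta_A\|\bigr]\le(C_AP+PQ\eta+C_BQ)\eta\le R\eta .
\end{equation}

Let $K=\nabla\cL_i(W^{(t)})$. The global factor gradient is the mean over $i$ of $J_zK=J_xK+J_\delta K$. Jensen's inequality and $(a+b)^2\le\frac43a^2+4b^2$ therefore give
\[
\Gg\le\tfrac43\,\Av\|J_xK\|^2+4G^2(P^2+Q^2)\eta^2 .
\]
Since $\|x\|^2\le S$,
\[
\|J_xK\|^2-\|J_xH\|^2=\langle J_x(K-H),J_x(K+H)\rangle\le2SLG\,\|W^{(t)}-W\| .
\]
Together with \eqref{eq:dist}, these prove the first inequality of \eqref{eq:strong}.

It remains to express the bound through $M$ and $N$. By the arithmetic--geometric mean inequality and then \eqref{eq:M},
\[
3SLGR\eta\le\tfrac12LS^2G^2\eta+\tfrac12GR+4SL^2R^2\eta^2\le\tfrac23M\eta+4SL^2R^2\eta^2 .
\]
With \eqref{eq:N} and the bound on $\Gl$, this proves the second inequality of \eqref{eq:strong}.
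\end{proof}

\subsection{Other Conventions}\label{app:conv}
The notation of \cite{chen} admits two further readings. The bounds in terms of $M$ and $N$ hold under each.

\paragraph{Averaging over $1\le t\le T$.}
Run one more step, and let $W_i^{(0)}=W_0$ as in \cite{chen}. Sum \eqref{eq:one} over $0\le t\le T$, take expectations, and discard the nonpositive gradient term at $t=0$. At that step $e=0$ and $h_Bh_A=\eta^2g(BA)^\top g=0$. The middle expression in \eqref{eq:weak} therefore grows by at most $LS^2G^2\eta/(2T)$. For $T\ge2$, condition \eqref{eq:M} absorbs this, because $\frac34S^2\le\frac32(C_A^4+C_B^4)$. Under the usual initialization $B^{(0)}=0$, the increase is at most $LC_A^4G^2\eta/(2T)$, which is absorbed for $T=1$ as well. The proof of Theorem~\ref{thm:strong} is unchanged.

\paragraph{Factor bounds only after the broadcast.}
The original proof of the weak theorem bounds only the pairs $x_i^{(t)}$, but it treats $\|g\|$ as bounded by $G$. Under those hypotheses, Lemma~\ref{lem:key}(b) with $\|A'\|\le C_A+\eta C_BG$ gives
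\[
\|U^+-W\|^2\le\eta^2G^2(C_A^2+C_B^2+\eta C_AC_BG)^2\le3\eta^2G^2(C_A^4+C_B^4+\eta^2C_A^2C_B^2G^2).
\]
Using this in \eqref{eq:one} produces exactly the first term of \eqref{eq:M}, so again $\Gl\le D/(\eta T)+M\eta$.

\end{document}
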